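\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\lamb}{\boldsymbol{\lambda}}
\newcommand{\Lamb}{\boldsymbol{\Lambda}}
\newcommand{\bone}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Ent}{Ent}

\title{Throughput Optimal Queue-based CSMA\\ with Unknown Bounded Propagation Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Throughput optimal carrier sense multiple access (CSMA) was first designed for instantaneous sensing \cite{RSS09,JW08}. Shah and Shin \cite{SS10}, and then Shah, Shin and Tetali \cite{SST11}, let sensing be one slot late. In these models a transmission interferes only with simultaneous ones. When propagation takes longer than a packet, however, interference is delayed along with sensing. The capacity region of $n$ links can then grow by a factor approaching $n/2$, and the known optimal schedules are computed centrally from the delays.

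This paper gives a local queue-based algorithm that attains this region without knowing the delays, the topology or the load. The model has pairwise collisions, Bernoulli arrivals, and fixed real delays that are the same in both directions of a path. Devices share a clock and know an upper bound $D$ on the delays. For every load inside the capacity region, the time average of the expected total queue is at most $CnD$. The constant $C$ depends on the slack of the load, the number of paths per link and the interference graph, but not otherwise on the delays. For geometric networks of bounded density and range, it does not depend on $n$ either.

There are two main ideas. Receivers acknowledge in \emph{reversed time order}, which tells a transmitter exactly which of its transmissions harm others. And the resulting Markov chain, whose size grows with $D$, finds a nearly maximum weight schedule in a number of steps independent of $D$, whether or not it has mixed.
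\end{abstract}

\section{Setup}\label{sec:model}

A single-hop network has $n$ links. Link $i$ consists of a transmitter, which holds a queue, and a receiver. Both are called \emph{devices}, and each is the other's \emph{partner}. Time is continuous, and a packet lasts one time unit. At each positive integer time a packet arrives at queue $i$ with probability $\lambda_i$, independently of the past. Let $Q_i(t)$ count the packets that have arrived by time $t$ and whose transmission has not begun before $t$. Queues are initially empty.

Signals travel along \emph{paths}. A path joins two devices and has a real delay in $[0,D]$, the same in both directions. Here $D$ is a positive integer. Write $(i,j,a)$ for a path of delay $a$ between transmitter $i$ and receiver $j$.
\begin{itemize}
\item[$\circ$] Each link $j$ has exactly one \emph{direct} path $(j,j,a_j)$.
\item[$\circ$] Paths $(i,j,a)$ with $i\ne j$ are \emph{cross} paths. A pair $(i,j)$ may have none, one or several, regardless of the pair $(j,i)$. Thus hidden terminals and multipath interference are allowed.
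\item[$\circ$] \emph{Side} paths join two transmitters or two receivers.
\end{itemize}
Let $\Delta$ bound the number of cross and side paths with an end at any one link. The \emph{interference graph} $G$ joins two links if there is a cross path between them.

Devices emit \emph{bursts} of length one, which are data packets or control signals. A burst emitted at time $t$ occupies the interval $[t+a,t+a+1]$ at the far end of each path of delay $a$ from the emitter. The partner \emph{receives} the burst if the interval on the direct path meets the interval of no other burst there. A device may emit overlapping bursts, which then destroy each other.

Write $(i,t)$ for a burst emitted by transmitter $i$ at time $t$. We say that $(i,t)$ \emph{hits} a different burst $(j,t')$ if
\begin{equation}\label{eq:hit}
|t+a-t'-a_j|\le 1\qquad\text{for some path }(i,j,a).
\end{equation}
This relation is not symmetric. Note that touching intervals count as a collision. Slotted schedules are included by making the packet slightly shorter than the slot.

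\subsection{Scheduling constraints}

All devices have a common clock and know $D$, and a transmitter knows its own queue. While it is silent, a device observes only
\begin{itemize}
\item[$\circ$] whether some signal is present;
\item[$\circ$] the arrival times of the bursts that it receives from its partner.
\end{itemize}
No device knows $n$, $G$, $\lamb=[\lambda_i]$ or any delay. There is no free feedback. Acknowledgements are bursts, with the same delays and collisions as data.

\subsection{Capacity region}

A \emph{schedule} assigns a set $S_i\subset[0,\infty)$ of starting times to each transmitter. It has \emph{clearance} $\eta\ge0$ if $|t+a-t'-a_j|>1+\eta$ for all its distinct bursts $(i,t),(j,t')$ and all paths $(i,j,a)$. Define
\[
\Lamb_\eta=\Big\{\mathbf r\in\R_+^n:\ \text{some schedule of clearance $\eta$ has }
\liminf_{t\to\infty}\frac{|S_i\cap[0,t)|}{t}\ge r_i\ \text{ for all }i\Big\}.
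\]
The capacity region is $\Lamb=\Lamb_0$. Let $\Lamb^o$ be the set of $\lamb\ge\mathbf 0$ with $\lamb+\eps\bone\in\Lamb$ for some $\eps>0$. The successful packets of any algorithm form a schedule of clearance $0$. So no algorithm, centralized or not, can deliver packets at rates outside $\Lamb$.

\begin{definition}[throughput optimal]
An algorithm that loses no data packets is \emph{throughput optimal} if, for every network and every $\lamb\in\Lamb^o$,
\[
\sup_{t>0}\ \frac1t\int_0^t\sum_i\E\,Q_i(t')\,dt'<\infty .
\]
\end{definition}

This is the criterion known as strong stability. We use it in place of positive recurrence because our algorithm reads an unbounded clock.

Time sharing with guard intervals shows that $\Lamb$ contains the interior of the convex hull of the independent sets of $G$, which is the region considered in \cite{RSS09,SS10,SST11}. Also, $r_i+r_j\le1$ for every $\mathbf r\in\Lamb$ and every edge $ij$ of $G$, since the bursts of both links occupy disjoint intervals at one of the two receivers. Part (b) below says that this outer bound is typically approached when packets are short. It is a form of interference alignment by delay, a known phenomenon \cite{CJ08,GTY11}. We include its proof for the present model.

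\begin{proposition}\label{prop:cap}
\textup{(a)} If $\lamb\in\Lamb^o$, then $\lamb+\eps\bone\in\Lamb_\eps$ for some $\eps\in(0,1)$.

\textup{(b)} Suppose the numbers $a-a_j$, indexed by the cross paths $(i,j,a)$, are linearly independent over $\mathbb Q$. Suppose $\lambda_i<1$ for all $i$, and $\lambda_i+\lambda_j<1$ on all edges of $G$. Then there is $\eps\in(0,1)$ such that $\lamb+\eps\bone\in\Lamb_\eps$ after all delays are multiplied by any sufficiently large $\alpha$.
\end{proposition}

\begin{proof}
(a) Take a schedule for $\lamb+2\eps'\bone\in\Lamb$. Choose $t$ so large that $|S_i\cap[0,t)|\ge(\lambda_i+\eps')(t+D+3)$ for all $i$. This finite piece has some clearance $\eta\in(0,1)$, and so does its repetition with period $t+D+3$. Take $\eps=\min(\eps',\eta)$.

(b) Choose $\eps>0$ so that the numbers $x_i=\lambda_i+3\eps$ satisfy $x_i\le1-4\eps$, and $x_i+x_j\le1-4\eps$ on edges. By Kronecker's theorem there is $\omega>0$ such that every $\omega(a-a_j)$ is within $\eps$ of $1/2$ modulo $1$. Put $P=\alpha/\omega$. Let transmitter $i$ start packets at spacing $1+2\eps$ throughout the intervals of length $x_iP$ centered at $P,2P,\dots$. Its rate is at least $x_i/(1+2\eps)\ge\lambda_i+\eps$.

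On a cross path, $(t+\alpha a-t'-\alpha a_j)/P$ is at distance at least $\frac12-\eps-\frac12(x_i+x_j)\ge\eps$ from the integers. Distinct intervals of one link are at least $4\eps P$ apart. So the schedule has clearance $\eps$ once $\eps P>1+\eps$.
\end{proof}

For example, place the devices in the plane, and join every transmitter to every receiver by one path whose delay is proportional to distance. The independence hypothesis in (b) holds for almost every placement. Indeed, a nontrivial rational combination of the $n^2$ distances is real analytic on the connected set of placements with distinct points. It is not identically zero, because each distance is the only one that fails to be smooth when its two ends meet. Hence total rates arbitrarily close to $n/2$ are feasible with short enough packets, whereas independent sets allow total rate $1$.

\section{Our algorithm}\label{sec:algo}

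Divide time into \emph{ticks} $[yh,(y+1)h)$, $y=0,1,\dots$, where $h=3D+6$. Put $q_i(y)=Q_i(yh)/h$. For $k\ge0$ let
\[
g_k=2+\lfloor\log_2\log_2(k+2)\rfloor,\qquad T_k=\prod_{l<k}g_l,\qquad \Gamma_k=\sum_{l<k}g_l .
\]
The $k$th \emph{digit} of a tick $y$ is $\lfloor y/T_k\rfloor \bmod g_k$. Suppose the lowest nonzero digit of $x\ge1$ is the $k$th, and that its value is $j$. Then tick $x$ opens an \emph{epoch} of \emph{level} $k$. The epoch consists of the ticks $x,\dots,x+T_k-1$, and its \emph{threshold} is $2^u$, where $u=\Gamma_k+j$.

Any two epochs are disjoint or nested, and a later epoch nested in an earlier one has lower level. We have $g_k\le g_{k+1}\le g_k+1$. Since $g\le2^{g-1}$ for $g\ge2$, we also have
\begin{equation}\label{eq:T}
2^k\le T_k\le 2^{\Gamma_k-k}\le 2^{u-k-1}.
\end{equation}

Consider the epoch opened at $x$, and write $g=g_k$. A device that \emph{claims}, \emph{joins} or \emph{defers} in an epoch is \emph{engaged} until that epoch ends. A device is \emph{free} at $x$ if it is not engaged in an earlier epoch that is still running. Only free devices take part in the following steps.

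\begin{itemize}
\item[1.] \emph{Claiming.} Tick $x$ has three parts, each of length $D+2$.
\begin{itemize}
\item[$\circ$] Transmitter $i$ claims the epoch if
\begin{equation}\label{eq:claim}
2^u\le q_i(x)\le 8^g\,2^u .
\end{equation}
It then emits a burst at the start of part one.
\item[$\circ$] A receiver that senses a signal in part one joins, and emits a burst at the start of part two. Any other receiver that senses a signal in part two defers, and emits a burst at the start of part three.
\item[$\circ$] A transmitter that does not claim, and senses a signal during the tick, defers.
\end{itemize}
Devices that defer are silent after tick $x$ until the epoch ends. Those that claim or join are the \emph{members} of the epoch.

\item[2.] \emph{Negotiation.} The rest of the epoch is cut into $F=\lfloor(T_k-1)/g\rfloor$ \emph{frames} of $g$ ticks, and any remainder is idle. Put $L=(g-1)h$. A claimant $i$ owns the \emph{positions} $(i,t)$ with $t\in\{0,\frac1g,\frac2g,\dots,L-\frac1g\}$. To \emph{send} $(i,t)$ is to emit a burst at offset $t$ in the current frame. To \emph{answer} a burst whose arrival began at offset $w$, the receiver emits a burst at offset
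\begin{equation}\label{eq:mirror}
L+D-w
\end{equation}
in the current frame. The answer to $(i,t)$ thus reaches transmitter $i$ at offset $L+D-t$, which identifies it.

Claimants maintain a set $\sigma$ of positions, initially empty, each claimant storing its own part. They run $R=\lfloor F/(5g)\rfloor$ \emph{rounds}, each made of the following five frames.
\begin{itemize}
\item[(i)] Each position is sent independently with probability $1/g$.
\item[(ii)] Receivers answer the bursts received in (i). Let $U$ be the set of positions whose answers are received.
\item[(iii)] The positions in $\sigma\setminus U$ are sent.
\item[(iv)] The positions in $\sigma\cup U$ are sent.
\item[(v)] Receivers answer, once each, the offsets at which they received a burst in (iii) or (iv).
\end{itemize}
Then all positions in $U$ are removed from $\sigma$. Each $(i,t)\in U$ whose answer was received in (v) is added to $\sigma$, independently, with probability $W_i/(1+W_i)$, where
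\begin{equation}\label{eq:W}
W_i=\exp\big(g^2\,q_i(x)/2^u\big).
\end{equation}

\item[3.] \emph{Data.} In each of the remaining $F-5R$ frames, a data packet is sent at every position in $\sigma$.
\end{itemize}

Some remarks are in order. A weight depends only on the link's own queue and the clock, so no estimate of the maximum queue is needed. Control bursts carry no content beyond being recognizable to the partner. Long queues claim long epochs, in which the overhead is small. The thresholds vary with the clock so that neighbors with comparable queues are seldom separated by one. Finally, a claimant never runs out of packets, since it begins with at least $h2^u\ge hT_k$ of them.

Our bound depends on $G$ only through the following property. Call $G$ \emph{$\varphi$-decomposable} if, for every $\delta\in(0,1)$, there is a random set of vertices that contains each vertex with probability at most $\delta$, and whose removal leaves components of at most $\varphi(\delta)$ vertices. Every graph is decomposable with $\varphi\equiv n$.

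For geometric networks, $\varphi$ does not depend on $n$. Suppose the transmitters lie in $\R^d$, with at most $\rho$ in any unit cube, and that adjacent links have transmitters within distance $r$. Shift a grid of side $\ell=2dr/\delta$ uniformly at random, and remove the links whose transmitters are within $r$ of a face. This gives $\varphi(\delta)=\rho(\ell+1)^d$.

\begin{theorem}\label{thm:main}
Consider a network as in Section \ref{sec:model}, with delays at most $D$, at most $\Delta$ cross and side paths per link, and a $\varphi$-decomposable interference graph. Under the algorithm above, every data packet that is sent is received. If $\lamb+\eps\bone\in\Lamb_\eps$ with $\eps\in(0,1)$, then for all $t>0$,
\[
\frac1t\int_0^t\sum_i\E\,Q_i(t')\,dt'\ \le\ C\,nD,
\]
where $C$ depends only on $\eps$, $\Delta$ and $\varphi$. In particular, the algorithm is throughput optimal.
\end{theorem}

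Counting packets in flight adds only $O(nD)$ to this bound. With them the order $nD$ cannot be improved in general, since link $i$ has on average at least $\lambda_ia_i$ packets in flight under any stable algorithm. In the planar example after Proposition \ref{prop:cap}, the theorem shows that the algorithm sustains any rate below $1/2$ on all $n$ mutually interfering links, once packets are short enough. It does so without being told any delay.

The theorem has limits. It assumes exact timing and a known $D$, and it bounds an average over time and links. The constant $C$ is enormous, and we make no attempt to optimize it. For general graphs, a polynomial dependence on $n$ is not to be expected from an efficient algorithm, even without delays \cite{STT11}.

\subsection{Relation to earlier work}

The starting point is the note of Shah and Shin \cite{SS10}. There a silent node learns, one slot late, whether a neighbor succeeded, and the analysis rests on the stationary distribution and mixing time of a chain on independent sets. Message passing was removed in \cite{SST11}. Both works concern the independent set region.

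The larger region created by propagation delay was studied by Grokop, Tse and Yates \cite{GTY11}, Chitre, Motani and Shahabudeen \cite{CMS12}, and Yang, Ma and Liu \cite{YML21}. The time-indexed conflict graph used below comes from that line of work. Its exact algorithms are centralized, take discrete delays as input, and work on state spaces exponential in the delays. We know of no earlier algorithm proved to be throughput optimal for this region without knowledge of the delays.

Several ingredients are borrowed. Step 1 is a request-and-clear handshake \cite{Karn}. Choosing an independent set $U$ and then updating it is the device of Q-CSMA \cite{NTS12}. Restarting the chain appears in \cite{LM10}, and graph partitions give size-independent queues, without propagation delay, in \cite{SSdelay}. Reciprocity is used for distributed beamforming alignment in \cite{GCJ11}, and time reversal of waveforms is used for underwater medium access in \cite{TRMAC}. Rule \eqref{eq:mirror} instead reverses the order of acknowledgements, in order to reverse the direction of collisions.

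\section{Properties of algorithm}

The chain run in a negotiation has order $nD$ sites or more, so a mixing bound like that of \cite{SS10} would be at least exponential in $D$. We first prove an estimate that needs no mixing. We then relate the chain to the algorithm and bound the service given in an epoch.

\subsection{A Markov chain \& its free energy}

Let $H$ be a graph on a set $\cV$ of $N$ vertices, with weights $\theta_v\in[0,\beta]$. Write $\theta(\sigma)=\sum_{v\in\sigma}\theta_v$. For $A\subset\cV$, let $\theta^*(A)$ be the largest weight of an independent subset of $A$, and let $Z(A)$ be the sum of $e^{\theta(\sigma)}$ over such subsets. Define $\pi(\sigma)=e^{\theta(\sigma)}/Z(\cV)$ on the independent sets of $H$.

The chain starts at $\sigma_0=\emptyset$. At each step it draws a random independent set $U$, independently of the past, with $\Pr(v\in U)\ge p$ for every $v$. It then resamples $\sigma\cap U$ from $\pi$ conditioned on $\sigma\setminus U$. That is, each $v\in U$ with no neighbor in $\sigma\setminus U$ is included with probability $e^{\theta_v}/(1+e^{\theta_v})$, and the other vertices of $U$ are excluded.

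Following the free energy in place of the distance to stationarity goes back to Holley \cite{Holley}; see also \cite{LMRRW}. The tensorization step below is that of Caputo and Parisi \cite{CP21}.

\begin{lemma}\label{lem:chain}
Suppose that removing $X\subset\cV$ from $H$ leaves components of at most $b$ vertices. Let $Y$ consist of $X$ and its neighbors, and put $\kappa=p\big/\big(2b^2(2e^\beta)^{2b}\big)$. Then for every $R\ge0$,
\[
\E\,\theta(\sigma_R)\ \ge\ (1-e^{-\kappa R})\,\theta^*(\cV)-\theta^*(Y)-3N .
\]
\end{lemma}

\begin{proof}
For a function $f\ge0$ on independent sets and $A\subset\cV$, define
\[
\pi_Af=\E_\pi[f\mid\sigma\setminus A],\qquad \Ent_A(f)=\E_\pi\Big[f\log\frac f{\pi_Af}\Big]\ge0 .
\]
For $A\subset B$ we have the chain rule
\begin{equation}\label{eq:chainrule}
\Ent_B(f)=\Ent_A(f)+\Ent_B(\pi_Af).
\end{equation}
In particular, $\Ent_A(f)$ is increasing in $A$. We will show that
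\begin{equation}\label{eq:key}
\E_U\Ent_U(f)\ \ge\ \kappa\,\Ent_{\cV\setminus X}(f).
\end{equation}

Assume \eqref{eq:key} for now. Let $f_r$ be the density of the law of $\sigma_r$ with respect to $\pi$, and let $K_r=\Ent_\cV(f_r)$ be its relative entropy. Since $f_{r+1}=\E_U\pi_Uf_r$, convexity, \eqref{eq:chainrule} and \eqref{eq:key} give
\[
K_{r+1}\le K_r-\E_U\Ent_U(f_r)\le K_r-\kappa\big(K_r-\Ent_\cV(\pi_{\cV\setminus X}f_r)\big).
\]
The last entropy is the relative entropy of the law of $\sigma_r\cap X$ with respect to the corresponding marginal of $\pi$. Every independent $\xi\subset X$ satisfies
\[
\pi(\sigma\cap X=\xi)\ge Z(\cV\setminus Y)/Z(\cV)\ge1/Z(Y).
\]
So that entropy is at most $\log Z(Y)$. As $K_0=\log Z(\cV)$, iteration yields
\[
K_R\le\log Z(Y)+e^{-\kappa R}\log Z(\cV).
\]
On the other hand, the Shannon entropy of $\sigma_R$ is at most $N\log2$, so
\[
K_R\ge\log Z(\cV)-\E\,\theta(\sigma_R)-N\log2 .
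\]
The lemma follows from these two bounds and $\theta^*(A)\le\log Z(A)\le\theta^*(A)+N\log2$.

It remains to establish \eqref{eq:key}. We first show that, for any set $B$ of at most $b$ vertices,
\begin{equation}\label{eq:block}
\E_U\Ent_{U\cap B}(f)\ge\kappa\,\Ent_B(f).
\end{equation}
It suffices to prove this conditionally on $\sigma\setminus B$. Let $\nu$ be the conditional law of $\sigma\cap B$. Its support is closed under taking subsets, and each state in it has probability at least $\nu_0=(2e^\beta)^{-b}$. By homogeneity assume $\E_\nu f=1$. Let $\gamma$ be the largest difference of $f$ between two states that differ in one vertex, and let $v$ be that vertex. (If $\nu$ has a single state, there is nothing to prove.) Every state is at most $b$ deletions from $\emptyset$, so
\[
\E_\nu[f\log f]\le\operatorname{Var}_\nu f\le\E_\nu\big(f-f(\emptyset)\big)^2\le b^2\gamma^2 .
\]
The function $\pi_{\{v\}}f$ takes the same value at those two states. Pinsker's inequality therefore gives
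\[
\E_\nu\Big[f\log\frac f{\pi_{\{v\}}f}\Big]\ge\tfrac12\big(\E_\nu|f-\pi_{\{v\}}f|\big)^2\ge\tfrac12\nu_0^2\gamma^2 .
\]
Since $v\in U$ with probability at least $p$, monotonicity gives \eqref{eq:block}.

Now let $B_1,\dots,B_m$ be the components of $H-X$, and put $C_r=B_1\cup\dots\cup B_r$, with $C_0=\emptyset$. No edge joins $C_{r-1}$ to $B_r$. Hence $\pi_A\pi_{A'}=\pi_{A'}\pi_A=\pi_{A\cup A'}$ whenever $A\subset C_{r-1}$ and $A'\subset B_r$. Using this with \eqref{eq:chainrule},
\[
\Ent_U(f)\ge\Ent_{U\cap C_m}(f)=\sum_r\Ent_{U\cap B_r}(\pi_{U\cap C_{r-1}}f)\ge\sum_r\Ent_{U\cap B_r}(\pi_{C_{r-1}}f).
\]
The last step is Jensen's inequality for the conditional expectation $\pi_{C_{r-1}}$ and the jointly convex function $(x,y)\mapsto x\log(x/y)$. Average over $U$ and apply \eqref{eq:block} to each term. The result is at least
\[
\kappa\sum_r\Ent_{B_r}(\pi_{C_{r-1}}f)=\kappa\,\Ent_{\cV\setminus X}(f).
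\]
This proves \eqref{eq:key} and the lemma.
\end{proof}

\subsection{Relation to algorithm}

Two devices are \emph{neighbors} if a path joins them. Two links are \emph{near} if a sequence of at most three cross or side paths connects them, consecutive paths having ends at a common link. At most $(\Delta+1)^3$ links are near any given one. We first check that different epochs do not disturb each other.

\begin{lemma}\label{lem:insulate}
The receiver of every claimant joins the same epoch. During the frames of an epoch, its members hear only each other. If transmitter $i$ defers in an epoch, then some link near $i$ claims that epoch.
\end{lemma}

\begin{proof}
Every signal emitted in Step 1 dies out within its part of the tick. In a frame, signals from transmitters die out by offset $L+D+1$. Answers start at offsets in $(0,L+D]$ and die out by $L+2D+1$. Both times are less than the frame length $L+h$.

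Each member of an epoch $\cE$ emits in its opening tick. So each neighbor of a member either becomes engaged in $\cE$, or is already engaged in an earlier epoch, which contains $\cE$. In both cases it stays engaged until $\cE$ ends. Consequently:
\begin{quote}
$(*)$\quad A device that is free at $x$ has no neighbor that is a member of an earlier epoch still running at $x$.
\end{quote}

By $(*)$, no device taking part in a later epoch nested in $\cE$ is a neighbor of a member of $\cE$. Since members of $\cE$ were free when it opened, $(*)$ also shows that they have no neighbors among members of earlier running epochs. Devices that defer are silent after the opening tick of their epoch. This proves the second statement.

Every engaged receiver emitted in the opening tick of its epoch, so its transmitter is engaged at least as long. Thus a free transmitter has a free receiver, which joins if the transmitter claims.

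Finally, by $(*)$, a signal sensed by a free device in tick $x$ was emitted in Step 1 of the epoch opened at $x$. Tracing it back through at most three parts of the tick leads to a claimant.
\end{proof}

Fix an epoch. Let $H$ be the graph on the positions of its claimants in which two positions are adjacent if either hits the other, in the sense of \eqref{eq:hit}. The next lemma is where time reversal is used.

\begin{lemma}\label{lem:mirror}
The rounds of the negotiation are steps of the chain of Lemma \ref{lem:chain} on $H$, with weights $\theta_{(i,t)}=\log W_i$ and $p=64^{-(\Delta+1)}/g$. In particular, all data packets are received.
\end{lemma}

\begin{proof}
In any frame, either only transmitters emit or only receivers do, so side paths play no role. By Lemma \ref{lem:insulate}, a position that is sent is received exactly when no other position sent in that frame hits it.

Now let $B$ be the set of positions answered in some frame. The answer to $(j,t')$ is emitted at offset $L+D-t'-a_j$. Along a path $(i,j,a)$ it reaches transmitter $i$ at offset $L+D-t'-a_j+a$. The answer to $(i,t)$ reaches transmitter $i$ at offset $L+D-t$. The difference of these two arrival times is
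\[
t+a-t'-a_j ,
\]
which is the quantity in \eqref{eq:hit}. Therefore
\begin{equation}\label{eq:reverse}
\text{the answer to $v\in B$ is received}\iff\text{$v$ hits no position in $B$}.
\end{equation}

In (ii), the answered positions are those sent in (i) and not hit there. They form an independent set, so by \eqref{eq:reverse} all their answers are received, and they form $U$. Thus $U$ is an independent set, drawn independently of the past. At most $(\Delta+1)(2g+1)\le3g(\Delta+1)$ positions hit a given position $v$. Since $(1-1/g)^g\ge1/4$, we get $\Pr(v\in U)\ge p$.

Suppose inductively that $\sigma$ is independent. All of $\sigma\setminus U$ is received in (iii). A position $v\in U$ is received in (iv) exactly when no position of $\sigma\setminus U$ hits it. So (v) answers $\sigma\setminus U$ together with these positions of $U$. By \eqref{eq:reverse} and the independence of $U$, a position $v\in U$ receives an answer exactly when it neither hits nor is hit by a position of $\sigma\setminus U$. The update is therefore the required resampling, and $\sigma$ remains independent.
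\end{proof}

\subsection{Service in an epoch}

To apply Lemma \ref{lem:chain}, we must cut $H$ into pieces whose size does not depend on the delays. For $z\in\Z$, let the \emph{cell} $(i,z)$ contain the positions $(i,t)$ with $z\le t<z+1$. The positions in a cell form a clique of $H$.

Define a graph on all cells by joining the distinct cells $(i,z)$ and $(j,z+\lfloor a-a_j\rfloor+e)$, for every path $(i,j,a)$ and every $e\in\{-2,\dots,2\}$. Adjacent positions lie in equal or adjacent cells. Each cell has fewer than $5(\Delta+1)$ neighbors.

\begin{lemma}\label{lem:cut}
For every $\delta\in(0,1)$ there is $\psi=\psi(\delta,\Delta,\varphi)$ and a random set $X$ of cells with the following properties. Each cell belongs to $X$ or is adjacent to it with probability at most $\delta$. Removing $X$ leaves components of at most $\psi$ cells.
\end{lemma}

\begin{proof}
Put $\delta'=\delta/(10(\Delta+1))$ and $\ell=\lceil30(\Delta+1)/\delta'\rceil$. Remove a random set $X_0$ of links from $G$, each with probability at most $\delta'$, leaving components of at most $\varphi(\delta')$ links.

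Consider one component. Let $d_0=1$, and let $d_1,\dots,d_J$ be the integers $\lfloor a-a_j\rfloor$ of the cross paths inside it, so that $J\le\Delta\varphi(\delta')$. Define
\[
P=\Big\{\sum_{e=0}^Jc_ed_e:\ c_e\in\{0,\dots,\ell-1\}\Big\}\subset\Z .
\]
If $d_e\ne0$, then $P$ is a union of $\ell$-term progressions with difference $d_e$. Every maximal progression of that difference in $P$ thus has at least $\ell$ terms. Each contributes one point to $P\setminus(P+d_e)$ and one to $(P+d_e)\setminus P$. Hence $|P\triangle(P+d_e)|\le2|P|/\ell$, which also holds if $d_e=0$.

Give the integers independent uniform labels in $[0,1]$, and let $m(z)$ be the point of $z+P$ with the smallest label. We can have $m(z)\ne m(z+d_e)$ only if the smallest label in the union of the two translates lies in their symmetric difference. This has probability at most $2/\ell$. If $(i,z)$ and $(j,z')$ are adjacent cells of this component, then $z'-z$ is a sum of at most three terms $\pm d_e$. So $\Pr(m(z)\ne m(z'))\le6/\ell$.

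Put $(i,z)$ in $X$ if $i\in X_0$, or if it has a neighbor $(j,z')$ with $j$ in the same component and $m(z')\ne m(z)$. This happens with probability at most $\delta'+30(\Delta+1)/\ell\le2\delta'$. A union bound over a cell and its neighbors gives the first property.

A connected set of remaining cells lies over one component of $G-X_0$, and $m$ is constant on it. Each value of $m$ is taken at no more than $|P|$ integers. So we may take $\psi=\varphi(\delta')\,\ell^{\Delta\varphi(\delta')+1}$.
\end{proof}

From now on assume $\lamb+\eps\bone\in\Lamb_\eps$. This implies $\lambda_i+\eps\le1$. Let $hs_i(y)$ be the number of data packets that link $i$ starts in tick $y$. Then
\begin{equation}\label{eq:lip}
0\le s_i(y)\le1,\qquad |q_i(y+1)-q_i(y)|\le1,\qquad q_i(y)\le y .
\end{equation}
Let $\cF_x$ be the history up to the start of tick $x$. It determines the claimants of the epoch opened at $x$.

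\begin{lemma}\label{lem:epoch}
There is $k_0=k_0(\eps,\Delta,\varphi)$ such that, for every epoch $\cE$ of level $k\ge k_0$, opened at $x$ and with set of claimants $A$,
\[
\E\Big[\sum_{i\in A}\sum_{y\in\cE}q_i(y)\big(s_i(y)-\lambda_i-\tfrac\eps2\big)\ \Big|\ \cF_x\Big]\ge0 .
\]
\end{lemma}

\begin{proof}
Condition on $\cF_x$ throughout. All limits are as $k\to\infty$, and are uniform given $\eps,\Delta,\varphi$. By \eqref{eq:claim} and \eqref{eq:W}, the weights $\theta_i=\log W_i$ lie in $[g^2,g^28^g]$. Put
\[
\Theta=\sum_{i\in A}\theta_i,\qquad \Psi=\sum_{i\in A}\theta_i(\lambda_i+\eps)\le\Theta .
\]
The graph $H$ has $N=|A|gL\le L\Theta/g$ vertices.

We first show that
\begin{equation}\label{eq:opt}
L\Psi\le\theta^*(\cV)\le L\Theta .
\end{equation}
The upper bound holds because cells are cliques. For the lower bound, take a schedule of clearance $\eps$ with rates at least $\lamb+\eps\bone$, and round its starting times down to multiples of $1/g$. Once $1/g\le\eps$, this creates no hits. The bursts of the links in $A$ that start in a window $[zL,(z+1)L)$ form, after translation, an independent set of $H$. The average weight of these sets over the first $z$ windows has lower limit at least $L\Psi$ as $z\to\infty$. This gives \eqref{eq:opt}.

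Apply Lemma \ref{lem:cut} with $\delta=\eps/8$. For each outcome of the cut, apply Lemma \ref{lem:chain} to the positions in the removed cells, with $b=\psi g$ and $\beta=g^28^g$. Since cells are cliques, the mean of $\theta^*(Y)$ over the cut is at most $\eps L\Theta/8$. Hence
\[
\E\,\theta(\sigma_R)\ge L\Psi-L\Theta\Big(e^{-\kappa R}+\frac\eps8+\frac3g\Big).
\]
Here $\log(1/\kappa)=O(g^38^g)=O(\log^4k)$, while $R\ge2^k/(6g^2)$ for large $k$. So $\kappa R\to\infty$.

The number of data frames satisfies $(F-5R)L/h=(1-o(1))T_k$. Therefore, for large $k$,
\[
\E\sum_{i\in A}\theta_i\sum_{y\in\cE}s_i(y)=\frac{F-5R}{h}\,\E\,\theta(\sigma_R)\ge T_k\Big(\Psi-\frac\eps4\Theta\Big).
\]
The $\theta_i$ are proportional to the $q_i(x)$, so this reads
\[
\E\sum_{i\in A}\sum_{y\in\cE}q_i(x)\big(s_i(y)-\lambda_i-\tfrac\eps2\big)\ge\frac\eps4\,T_k\sum_{i\in A}q_i(x).
\]
Finally, by \eqref{eq:T}, \eqref{eq:claim} and \eqref{eq:lip}, we have $|q_i(y)-q_i(x)|\le T_k\le2^{-k-1}q_i(x)$ for $i\in A$ and $y\in\cE$. Since $|s_i(y)-\lambda_i-\eps/2|\le1$, replacing $q_i(x)$ by $q_i(y)$ on the left costs at most $2^{-k-1}T_k\sum_{i\in A}q_i(x)$. This is at most the right side for large $k$.
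\end{proof}

\section{Throughput optimality}

Lemma \ref{lem:epoch} handles the time that a link spends as a claimant. We now show that the remaining time carries little weight. Fix a horizon of $M$ ticks and put
\[
\Sigma=\sum_{y<M}\sum_iq_i(y).
\]
Call a pair $(i,y)$ with $y<M$ \emph{covered} if $y$ lies in an epoch that $i$ claims, that has level at least $k_0$, and that is contained in $[0,M)$.

\begin{lemma}\label{lem:cover}
There is $C_1=C_1(\eps,\Delta,\varphi)$ such that, on every sample path,
\[
\sum_{(i,y)\ \mathrm{uncovered}}q_i(y)\le\frac\eps4\,\Sigma+C_1nM .
\]
\end{lemma}

\begin{proof}
Fix an integer $c\ge1$ with $2^{1-c}(\Delta+1)^3\le\eps/8$. Every integer $u\ge0$ can be written uniquely as $\Gamma_l+j$ with $0\le j<g_l$. Let $I(u)$ be the set of ticks whose $l$th digit is $j$. It has period $T_{l+1}$ and density $1/g_l$, and it contains every epoch of threshold $2^u$.

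For a large integer $v$, define $k=k(v)$ by $\Gamma_{k+1}\le v<\Gamma_{k+2}$, and put
\[
B_v=I(\Gamma_k)\cup I(v)\cup I(v+1)\cup\dots\cup I(v+c)\cup[M-2^{v+1-k},M).
\]
Each of the $c+2$ periodic sets here has $l\ge k$ and $\Gamma_l\le v+c$. By \eqref{eq:T}, its period is at most $g_l2^{-l}2^{v+c}$, which is at most $2^{v-1}$ for large $v$. So $B_v$ occupies a fraction at most $2(c+2)/g_k+2^{2-k}$ of any $2^{v-1}$ consecutive ticks. Choose $v_0$ so that, for all $v\ge v_0$, this fraction is at most $\eps/96$ and $k(v)\ge k_0$.

Say that $(i,y)$ has \emph{class} $v$ if $2^v\le q_i(y)<2^{v+1}$. We will show that
\begin{equation}\label{eq:dominate}
\begin{gathered}
\text{if $(i,y)$ is uncovered, has class $v\ge v_0$, and $y\notin B_v$,}\\
\text{then $q_j(y)\ge2^{c-1}q_i(y)$ for some link $j$ near $i$.}
\end{gathered}
\end{equation}

Assuming \eqref{eq:dominate}, we bound three kinds of uncovered pairs.
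\begin{itemize}
\item[$\circ$] Pairs with $q_i(y)<2^{v_0}$ contribute at most $2^{v_0}nM$.

\item[$\circ$] Pairs as in \eqref{eq:dominate} contribute at most $2^{1-c}(\Delta+1)^3\Sigma\le\eps\Sigma/8$, by charging each to $(j,y)$.

\item[$\circ$] The rest have some class $v\ge v_0$ and $y\in B_v$. Fix $i$ and $v$, and tile the integers below $M$ by windows of $2^{v-1}$ ticks. Consider a window containing a tick of class $v$. By \eqref{eq:lip}, it lies in $[0,M)$, and $2^{v-1}\le q_i<2^{v+2}$ throughout it. Its ticks of class $v$ in $B_v$ contribute at most
\[
\frac\eps{96}\,2^{v-1}\,2^{v+1}\le\frac\eps{24}\sum_{y\in\text{window}}q_i(y).
\]
A given pair lies in such a window for at most three values of $v$. So the total contribution is at most $\eps\Sigma/8$.
\end{itemize}
This proves the lemma with $C_1=2^{v_0}$.

It remains to establish \eqref{eq:dominate}. Since $y\notin I(\Gamma_k)$, the tick $x=T_k\lfloor y/T_k\rfloor$ opens an epoch of level $k$ containing $y$. Its threshold $2^u$ satisfies $\Gamma_k+1\le u\le v-1$, and $T_k\le2^{v-2}$ by \eqref{eq:T}. Therefore
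\[
2^u\le2^{v-1}\le q_i(x)\le2^{v+2}\le2^{\Gamma_{k+2}+1}\le2^{u+g_k+g_{k+1}}\le8^{g_k}2^u .
\]
So transmitter $i$ passes the test \eqref{eq:claim} at $x$, and it claims unless it is already engaged. In either case it is engaged in an epoch $\cE'$ that contains $y$ and has level $l\ge k$. If it defers in $\cE'$, then $l\ge k+1$. Let $\cE'$ open at $x'$ and have threshold $2^{u'}$. By \eqref{eq:T} and \eqref{eq:lip},
\begin{equation}\label{eq:claimant}
q_j(y)\ge2^{u'}-T_l\ge2^{u'-1}\qquad\text{for every claimant $j$ of $\cE'$}.
\end{equation}

Suppose that $i$ claims $\cE'$. Then \eqref{eq:T} and \eqref{eq:claimant} give $T_l\le2^{-l}q_i(y)<2^{v+1-k}$. As $(i,y)$ is uncovered and $l\ge k_0$, the epoch $\cE'$ extends beyond the horizon. Hence $y\ge M-2^{v+1-k}$, contrary to $y\notin B_v$.

So $i$ defers in $\cE'$. It was free at $x'$ and failed the test \eqref{eq:claim} there. It did not fail the upper bound, because $v+1\le\Gamma_{k+2}\le\Gamma_{l+1}\le u'+g_l$ gives
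\[
q_i(x')\le2^{v+1}+T_l\le(2^{g_l}+1)2^{u'}\le8^{g_l}2^{u'} .
\]
Hence $q_i(x')<2^{u'}$. It follows that $2^v\le q_i(y)<2^{u'+1}$, that is, $u'\ge v$. Since $y\in I(u')$ and $y\notin B_v$, we must have $u'\ge v+c+1$. By Lemma \ref{lem:insulate}, some link $j$ near $i$ claims $\cE'$. By \eqref{eq:claimant}, it has $q_j(y)\ge2^{v+c}\ge2^{c-1}q_i(y)$. This proves \eqref{eq:dominate}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Lemma \ref{lem:mirror} shows that all data packets are received. For the bound we use the quadratic drift argument of Tassiulas and Ephremides \cite{TE92}. Arrivals in tick $y$ are independent of $q_i(y)$, so \eqref{eq:lip} gives
\[
\E\big[q_i(y+1)^2-q_i(y)^2\big]\le2\,\E\big[q_i(y)(\lambda_i-s_i(y))\big]+1 .
\]
Summing over $i$ and $y<M$, and using $q_i(0)=0$, we obtain
\begin{equation}\label{eq:upper}
\E\sum_{y<M}\sum_iq_i(y)\big(s_i(y)-\lambda_i-\tfrac\eps2\big)\le\frac{nM}2-\frac\eps2\,\E\Sigma .
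\end{equation}

Split the left side into covered and uncovered pairs. A link never claims two overlapping epochs. So the covered part is the sum of the expressions in Lemma \ref{lem:epoch} over a deterministic family of epochs, namely those of level at least $k_0$ contained in $[0,M)$. Its expectation is therefore nonnegative. Each uncovered term is at least $-q_i(y)$. By Lemma \ref{lem:cover}, the left side of \eqref{eq:upper} is thus at least $-\frac\eps4\E\Sigma-C_1nM$. Since $\E\Sigma$ is finite, it follows that
\[
\E\Sigma\le\frac4\eps\Big(C_1+\frac12\Big)nM .
\]

During tick $y$ we have $Q_i\le h(q_i(y)+1)$. For $t\ge h$, take $M=\lceil t/h\rceil\le2t/h$ to get
\[
\frac1t\int_0^t\sum_i\E\,Q_i(t')\,dt'\le\frac{h^2}t\big(\E\Sigma+nM\big)\le2\Big(\frac{4C_1+2}\eps+1\Big)nh .
\]
For $t<h$ the left side is at most $nh$. As $h\le9D$, the stated bound follows. Throughput optimality follows from Proposition \ref{prop:cap}(a) and the choice $\varphi\equiv n$.
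\end{proof}

\end{document}
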